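# DIRECT EPISODIC LEARNING WITHOUT CHAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A loss used to choose among candidate decisions can itself be learned from earlier tasks. For a $d$-parameter affine family of losses, $N$ independent tasks, and at most $M$ candidates per task, fitting evaluated welfare has excess risk of order $\sqrt{d\log(2M)/N}$. The existing proof passes through pseudo-dimension, Haussler's packing theorem, and chaining. We prove the same theorem, with an explicit constant, using none of these tools and no covering numbers. The main step is an elementary thinning inequality: randomly deleting coordinates and rescaling cannot decrease a Rademacher average by much. Its proof uses Jensen's inequality and two bounds on $\cosh$. Repeated thinning reduces the sample to a size at which the trivial estimate suffices. The argument also yields the sharp rate for arbitrary Vapnik–Chervonenkis (VC) classes.

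## 1 INTRODUCTION

Data-driven algorithm design and predict-then-optimize learning both tune continuous parameters that act through discrete choices (El Balghiti et al., 2019; Balcan et al., 2021; Hu et al., 2022). Anonymous (2026), called the source paper below, applies this idea to loss corrections shared across tasks. Its main learning guarantee, Theorem 4, controls episodic scores uniformly over an affine family, without a margin condition or a bound on the parameters. How much empirical-process theory does that guarantee require?

Counting the possible selections and taking a union bound leaves an extra $\log N$ under the square root. Removing it is the difficult part of the theorem. The established method puts a metric on the score functions, bounds the size of a cover at every resolution, and decomposes each function along a chain of approximations.

We instead make the sample smaller. A random sign has the same first three moments as a variable that equals $\pm4$ with probability $1/32$ each and is otherwise zero. Exchanging the two changes the expectation of a soft maximum very little, but it deletes fifteen sixteenths of the sample on average. Fewer selection patterns are possible on the remaining episodes, and the exchange can be repeated. The errors have a bounded sum. This proves the source paper's Theorem 4 in full, with constant $31$.

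**Relation to prior theory.** The union-bound argument goes back to Vapnik & Chervonenkis (1971), and the sharp VC rate comes from covering and chaining (Dudley, 1978; Talagrand, 1994; Haussler, 1995). The simplest earlier proof we know combines Dudley's random extraction with chaining (Vershynin, 2018, Section 8.3). Other proofs of packing bounds (Chazelle, 1992; Kupavskii & Zhivotovskiy, 2020; Hanneke & Shaeiri, 2026) address the covering step, and the recent extension of Alon et al. (2026) refines both steps. Hu et al. (2022, Theorem 1) obtain a bound without $\log N$ for policies of finite Natarajan dimension.

Our ingredients also have precedents. Replacing variables one at a time is the method of Lindeberg (1922). Chatterjee (2005) applies it to soft maxima, which also underlie the Gaussian approximations of Chernozhukov et al. (2013). The closest relatives of our inequality are the comparisons of sparse and dense spin glasses by Guerra & Toninelli (2004) and Korada & Montanari (2011). Repeated sample reduction with summable errors is familiar from discrepancy theory (Matoušek et al., 1993). Counting regions by distinguished optimal points is standard (Matoušek, 2002, Section 6.1). Our contribution is to use sparse replacement to pass directly from pattern counts to the sharp rate. We know of no earlier proof along these lines.

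## 2 TASK MODEL AND EPISODIC SCORES

We work in the model of the source paper. A task $\tau\sim\Pi$ specifies an observation law $P_\tau$, a descriptor $a_\tau$, and candidates $h_{\tau,1},\dots,h_{\tau,M_\tau}$, where $2\le M_\tau\le M$. Candidate $h$ earns welfare $w_\tau(h,O)\in[0,1]$ on observation $O$. Let $W_{\tau,i}$ be the mean welfare of candidate $i$, and let $W_\tau^\star=\max_iW_{\tau,i}$.

A loss $S$ is a measurable real-valued function of a descriptor, a report, and an observation. From training observations $(O_1,\dots,O_m)\sim P_\tau^m$ with contexts $X_1,\dots,X_m$, it selects the smallest index $\widehat i_S$ minimizing

$$\frac1m\sum_{j=1}^m S(a_\tau,h_{\tau,i}(X_j),O_j).\tag{1}$$

Its risk is $\mathcal R_m(S)=\mathbb E[W^\star_\tau-W_{\tau,\widehat i_S}]$.

Episode $b$ draws a task $\tau_b$, followed by $m\ge1$ training and $v\ge1$ evaluation observations, all independent given the task. Write $\widehat i_{b,S}$ for the selected index and $\overline W_{b,i}$ for the average evaluation welfare of candidate $i$. For $N$ independent episodes, set

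$$L_b(S)=\max_i\overline W_{b,i}-\overline W_{b,\widehat i_{b,S}}\in[0,1],\qquad \widehat L_N(S)=\frac1N\sum_{b=1}^NL_b(S).$$

Given the task and training data, the selected index is fixed and each $\overline W_{b,i}$ has mean $W_{\tau_b,i}$. Hence

$$\mathbb EL_b(S)=\mathcal R_m(S)+\kappa_v,\qquad \kappa_v=\mathbb E\big[\max_i\overline W_{b,i}-W^\star_{\tau_b}\big],\tag{2}$$

and $\kappa_v$ does not depend on $S$.

Before drawing the episodes, fix a nonempty Borel set $\mathcal T\subseteq\mathbb R^d$ and an affine family of losses

$$S_\vartheta=S_{\rm base}+\sum_{k=1}^d\vartheta_kg_k,\qquad\vartheta\in\mathcal T.$$

On episode $b$, the average (1) is then an affine function $\ell_{b,i}(\vartheta)$. We keep the source paper's measurability convention for suprema. All logarithms are natural.

## 3 RADEMACHER AVERAGES UNDER RANDOM THINNING

For a finite index set $I$ and a nonempty finite set $F\subseteq[0,1]^I$, define

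$$\operatorname{Rad}(F)=\mathbb E\max_{f\in F}\sum_{i\in I}\sigma_if_i,$$

where the $\sigma_i$ are independent uniform signs. For $J\subseteq I$, let $F_J$ be the set of *distinct* restrictions to $J$ of vectors in $F$. In particular, $|F_\varnothing|=1$ and $\operatorname{Rad}(F_\varnothing)=0$.

**Theorem 1 (Thinning inequality).** *Let $J$ contain each element of $I$ independently with probability $p\in(0,1]$. For every $\beta>0$,*

$$\operatorname{Rad}(F)\le\frac{\mathbb E\operatorname{Rad}(F_J)}{\sqrt p}+\frac{\log|F|}{\beta}+\frac{|I|\beta^3}{24p}.\tag{3}$$

**Proof sketch and interpretation.** The second term pays for replacing the maximum by a soft maximum at inverse temperature $\beta$. The third pays for replacing each $\sigma_i$ by $p^{-1/2}\sigma_i\mathbf 1\{i\in J\}$. By symmetry, each replacement reduces to comparing two expectations of $\cosh$. Appendix A.1 gives the calculation.

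**Corollary 1 (From counts to averages).** *Let $F\subseteq[0,1]^N$ be nonempty and finite, and let $D>0$. Suppose that*

$$\log|F_I|\le D\big(2+\log(1/t)\big)+t|I|\qquad\text{for all }I\subseteq\{1,\dots,N\},\ 0<t\le1.\tag{4}$$

*Then $\operatorname{Rad}(F)\le15\sqrt{DN}$.*

**Why the logarithm disappears.** Apply (3) repeatedly with $p=1/16$. At expected sample size $n\ge D$, measure the Rademacher average in units of $\sqrt{Dn}$. One round then costs at most $(D/n)^{1/4}(4+\log(n/D))$. The logarithm from counting is now multiplied by a decaying power, so the costs have a bounded sum. Once $n\le D$, the trivial bound $n$ is at most one unit. Appendix A.2 carries out the summation.

No geometry enters this step. If $F\subseteq\{0,1\}^N$ has VC dimension $V\ge1$, the lemma of Sauer (1972) gives $|F_I|\le\sum_{j\le V}\binom{|I|}j\le t^{-V}e^{t|I|}$. Corollary 1 therefore recovers the sharp VC rate, $\operatorname{Rad}(F)\le15\sqrt{VN}$.

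## 4 LEARNING OVER AN AFFINE FAMILY

For episodic scores, condition (4) follows from a direct count.

**Proposition 1 (Selection count).** *Fix a set $I$ of episodes. For every $0<t\le1$, the number of selection vectors $(\widehat i_{b,S_\vartheta})_{b\in I}$ attained by $\vartheta\in\mathbb R^d$ is at most $(M^2/t)^de^{t|I|}$.*

Each selection vector is recovered from the least-norm solution of at most $d$ comparison equations. This encoding includes selections that occur only at ties (Appendix A.3).

**Theorem 2 (Direct episodic learning; Theorem 4 of the source paper).** *Let $d,N\ge1$ and $0<\delta<1$, and put*

$$\varepsilon=30\sqrt{\frac{d\log(2M)}N}+\sqrt{\frac{\log(2/\delta)}{2N}}\ \le\ 31\sqrt{\frac{d\log(2M)+\log(2/\delta)}N}.$$

*With probability at least $1-\delta$,*

$$\sup_{\vartheta\in\mathcal T}\big|\widehat L_N(S_\vartheta)-\mathcal R_m(S_\vartheta)-\kappa_v\big|\le\varepsilon.\tag{5}$$

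*On this event, every $\widehat\vartheta\in\mathcal T$ that minimizes $\widehat L_N(S_\vartheta)$ to within $\varepsilon_{\rm opt}\ge0$ satisfies*

$$\mathcal R_m(S_{\widehat\vartheta})\le\inf_{\vartheta\in\mathcal T}\mathcal R_m(S_\vartheta)+2\varepsilon+\varepsilon_{\rm opt}.\tag{6}$$

The losses and parameters may be unbounded, ties may have positive probability, and the radius depends on neither $m$ nor $v$. Appendix A.4 derives the theorem from Corollary 1 and Proposition 1 by symmetrization and bounded differences.

**Comparison with earlier proofs.** The source proof can already be shortened by classical means. Feeding the pattern count into Dudley's extraction argument avoids both pseudo-dimension and Haussler's theorem, so that shorter route is the appropriate benchmark. All three routes start with a count and end with symmetrization and bounded differences. Table 1 lists what lies between.

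Table 1: Steps from a pattern count to the sharp Rademacher bound.

| Route | Bounding covering numbers | Bounding the average |
|---|---|---|
| Source paper | Bound the pseudo-dimension; pass to subgraphs; cite Haussler's theorem; convert $L^1$ covers to $L^2$ covers | Prove a sub-Gaussian maximal inequality; decompose functions along covers; bound the increments; sum a series |
| Extraction and chaining | Distinguish a packing by a random sample, using a union bound over pairs; solve an implicit inequality for its size; convert packings to covers | The same four steps |
| Thinning | Not needed | Replace one sign at a time; sum a series |

Our proof still ranges over several sample sizes. It never measures the distance between two score functions or approximates one by another. The entire passage from counts to averages is proved from first principles in Appendices A.1 and A.2.

## 5 CONCLUSION

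The rate $\sqrt{d\log(2M)/N}$ for direct episodic learning follows from counting selections and repeatedly thinning the sample. A scalar comparison of dense and sparse signs does the work previously done by covering numbers and chaining. The argument applies to any class of $[0,1]$-valued functions whose restrictions satisfy (4). It uses the finiteness of those restrictions, so general real-valued classes would need an additional discretization. We have not optimized the constants.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendix A contains every proof and uses no result of the source paper. Beyond elementary facts, its only external input is McDiarmid's inequality, stated in Appendix A.4. That inequality is used only to convert the sharp expectation bound into a confidence bound.

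## REFERENCES

Noga Alon, Steve Hanneke, Shay Moran, and Tom Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

Anonymous. Population-preserving loss corrections for finite-sample decision selection. Manuscript under review for ICLR 2027, 2026.

Maria-Florina Balcan, Dan DeBlasio, Travis Dick, Carl Kingsford, Tuomas Sandholm, and Ellen Vitercik. How much data is sufficient to learn high-performing algorithms? Generalization guarantees for data-driven algorithm design. In *Symposium on Theory of Computing*, 2021.

Sourav Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

Bernard Chazelle. A note on Haussler's packing lemma. Manuscript, 1992.

Victor Chernozhukov, Denis Chetverikov, and Kengo Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41(6), 2013.

Richard M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6), 1978.

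Othman El Balghiti, Adam N. Elmachtoub, Paul Grigas, and Ambuj Tewari. Generalization bounds in the predict-then-optimize framework. In *Advances in Neural Information Processing Systems*, 2019.

Francesco Guerra and Fabio L. Toninelli. The high temperature region of the Viana–Bray diluted spin glass model. *Journal of Statistical Physics*, 115, 2004.

Steve Hanneke and Amirreza Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.

David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.

Yichun Hu, Nathan Kallus, and Xiaojie Mao. Fast rates for contextual linear optimization. *Management Science*, 68(6), 2022. arXiv:2011.03030.

Satish Babu Korada and Andrea Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, 57(4), 2011. arXiv:1004.0557.

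Andrey Kupavskii and Nikita Zhivotovskiy. When are epsilon-nets small? *Journal of Computer and System Sciences*, 110, 2020.

Jarl W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15, 1922.

Jiří Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

Jiří Matoušek, Emo Welzl, and Lorenz Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13(4), 1993.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1), 1972.

Michel Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1), 1994.

Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.

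Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A PROOFS

### A.1 REPLACING DENSE SIGNS BY SPARSE SIGNS

*Proof of Theorem 1.* The second derivative of $\log\cosh z$ is $1-\tanh^2z\in[1-z^2,1]$. Integrating twice from zero gives, for every real $z$,

$$\cosh z\le e^{z^2/2}\le e^{z^4/12}\cosh z.\tag{7}$$

The soft maximum $\Phi(x)=\beta^{-1}\log\sum_{f\in F}e^{\beta\langle x,f\rangle}$ satisfies

$$\max_{f\in F}\langle x,f\rangle\le\Phi(x)\le\max_{f\in F}\langle x,f\rangle+\frac{\log|F|}\beta.\tag{8}$$

Take $J$ independent of $\sigma$, and put $\xi_i=p^{-1/2}\sigma_i\mathbf 1\{i\in J\}$.

Fix $x\in\mathbb R^I$ and a coordinate $i$, with unit vector $e_i$. Draw $f,f'\in F$ independently, each with probabilities proportional to $e^{\beta\langle x,\cdot\rangle}$. The variable $Z=\beta(f_i-f_i')$ is symmetric, and $|Z|\le\beta$. For every real $s$,

$$\Phi(x+se_i)+\Phi(x-se_i)-2\Phi(x)=\frac1\beta\log\big(\mathbb Ee^{s\beta f_i}\,\mathbb Ee^{-s\beta f_i'}\big)=\frac1\beta\log\mathbb E\cosh(sZ).$$

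Using $s=1$ for $\sigma_i$ and $s=p^{-1/2}$ for $\xi_i$, we obtain

$$\mathbb E\Phi(x+\sigma_ie_i)-\mathbb E\Phi(x+\xi_ie_i)=\frac p{2\beta}\log\frac{(\mathbb E\cosh Z)^{1/p}}{\mathbb E\cosh(Z/\sqrt p)}.\tag{9}$$

Jensen's inequality and (7) give

$$(\mathbb E\cosh Z)^{1/p}\le\mathbb E\big[(\cosh Z)^{1/p}\big]\le\mathbb Ee^{Z^2/(2p)}\le e^{\beta^4/(12p^2)}\,\mathbb E\cosh(Z/\sqrt p).$$

Thus (9) is at most $\beta^3/(24p)$, whatever the value of $x$.

The pairs $(\sigma_i,\xi_i)$ are independent across $i$. We may therefore replace $\sigma_i$ by $\xi_i$ one coordinate at a time, conditioning on the other coordinates. This yields $\mathbb E\Phi(\sigma)\le\mathbb E\Phi(\xi)+|I|\beta^3/(24p)$. Since $\mathbb E\max_f\langle\xi,f\rangle=p^{-1/2}\,\mathbb E\operatorname{Rad}(F_J)$, the bounds (8) now give (3). □

### A.2 ITERATING THE THINNING INEQUALITY

*Proof of Corollary 1.* Let $I_0=\{1,\dots,N\}$, and form $I_{j+1}$ by keeping each element of $I_j$ independently with probability $1/16$. Define

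$$\beta_j=2^j(D/N)^{1/4},\qquad r_j=\frac{\beta_j^2}D\,\mathbb E\operatorname{Rad}(F_{I_j}).$$

Then $\mathbb E|I_j|=D/\beta_j^4$ and $r_0=\operatorname{Rad}(F)/\sqrt{DN}$. Let $k\ge0$ be the first index with $\beta_k\ge1$. The trivial bound $\operatorname{Rad}(F_I)\le|I|$ gives $r_k\le\beta_k^{-2}\le1$.

For $j<k$, condition (4) with $t=\beta_j^4$ gives

$$\mathbb E\log|F_{I_j}|\le D\big(3+4\log(1/\beta_j)\big).$$

Conditionally on $I_j$, apply Theorem 1 to $F_{I_j}$ with $p=1/16$ and $\beta=\beta_j$. Take expectations and multiply by $\beta_j^2/D$. Since $4\beta_j^2=\beta_{j+1}^2$,

$$r_j\le r_{j+1}+\beta_j\big(3+4\log(1/\beta_j)\big)+\tfrac23\beta_j\le r_{j+1}+4\beta_j\log(e/\beta_j).$$

The function $x\log(e/x)$ increases on $(0,1]$, and $\beta_{k-1-i}\le2^{-i}$ for $0\le i<k$. Therefore

$$r_0\le1+4\sum_{i\ge0}2^{-i}(1+i\log2)=9+8\log2<15.\qquad\square$$

### A.3 ENCODING SELECTIONS BY LEAST-NORM POINTS

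*Proof of Proposition 1.* For $\eta>0$, consider the list of at most $M^2|I|$ constraints

$$\ell_{b,i}(\vartheta)+\eta\mathbf 1\{j<i\}\le\ell_{b,j}(\vartheta),\qquad b\in I,\quad i\ne j.\tag{10}$$

For an attained selection vector $s$, let $K_s\subseteq\mathbb R^d$ be the closed polyhedron defined by the constraints with $i=s_b$. By the tie rule, every point of $K_s$ has selection vector $s$. Conversely, a parameter with selection vector $s$ lies in $K_s$ for all sufficiently small $\eta$. There are finitely many selection vectors, so we can fix one $\eta$ for which every $K_s$ is nonempty.

Let $x_s$ be the point of least Euclidean norm in $K_s$. Among the constraints defining $K_s$, take those that are tight at $x_s$, and let $A_s$ be the affine space on which they hold with equality. If none is tight, let $A_s=\mathbb R^d$. The other constraints are strict at $x_s$, so $K_s$ contains a neighborhood of $x_s$ in $A_s$. By strict convexity of the squared norm, $x_s$ is the unique least-norm point of $A_s$.

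A consistent linear system in $d$ unknowns is equivalent to a subsystem of at most $d$ equations. Hence at most $d$ members of the list (10) determine $A_s$, which determines $x_s$, which determines $s$. With $z=t/M^2\le1$, the number of selection vectors is therefore at most

$$\sum_{q=0}^d\binom{M^2|I|}q\le z^{-d}(1+z)^{M^2|I|}\le(M^2/t)^de^{t|I|}.\qquad\square$$

### A.4 UNIFORM DEVIATION AND EXCESS RISK

We use the following form of the inequality of McDiarmid (1989). If $G$ is a function of $N$ independent variables, and changing any one variable changes $G$ by at most $1/N$, then $\mathbb P(G>\mathbb EG+u)\le e^{-2Nu^2}$ for every $u>0$.

*Proof of Theorem 2.* Put $D=d\log(2M)$. Since $M\ge2$, we have $D\ge d$ and $D\ge d\log M$. Fix the episodes and let

$$F=\big\{(L_b(S_\vartheta))_{b=1}^N:\vartheta\in\mathcal T\big\}\subseteq[0,1]^N.$$

Each score is determined by the selected index. Proposition 1 therefore gives

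$$\log|F_I|\le2d\log M+d\log(1/t)+t|I|,$$

which implies (4). By Corollary 1, $\operatorname{Rad}(F)\le15\sqrt{DN}$ for every realization of the episodes.

Define

$$G_\pm=\sup_{\vartheta\in\mathcal T}\pm\big(\widehat L_N(S_\vartheta)-\mathbb E\widehat L_N(S_\vartheta)\big),$$

and let $L_b'$ denote the scores on independent copies of the episodes. Jensen's inequality allows us to replace the expected scores by these copies. Exchanging any episode with its copy preserves the joint law, so we may also insert independent uniform signs. Thus

$$\mathbb EG_\pm\le\frac1N\,\mathbb E\sup_{\vartheta\in\mathcal T}\sum_{b=1}^N\sigma_b\big(L_b(S_\vartheta)-L_b'(S_\vartheta)\big)\le\frac2N\,\mathbb E\operatorname{Rad}(F)\le30\sqrt{D/N}.$$

Changing one episode changes $G_\pm$ by at most $1/N$. Apply McDiarmid's inequality to each of $G_+$ and $G_-$ with $u=\sqrt{\log(2/\delta)/(2N)}$. With probability at least $1-\delta$, both are at most $\varepsilon$. By (2), this is (5). The stated upper bound on $\varepsilon$ follows from Cauchy–Schwarz, because $30^2+\tfrac12<31^2$.

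On the event (5), every $\vartheta\in\mathcal T$ satisfies

$$\mathcal R_m(S_{\widehat\vartheta})+\kappa_v\le\widehat L_N(S_{\widehat\vartheta})+\varepsilon\le\widehat L_N(S_\vartheta)+\varepsilon+\varepsilon_{\rm opt}\le\mathcal R_m(S_\vartheta)+\kappa_v+2\varepsilon+\varepsilon_{\rm opt}.$$

Subtracting $\kappa_v$ and taking the infimum over $\vartheta$ proves (6). □
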